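# Minimax Rates, up to Logarithms, for Biclustering Matrix-valued Time Series under Dependent Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the rows and columns of a $p\times q$ time series of length $T$ can be clustered in the two-way factor model of He, Ma, Wang and Wang (2025). The noise is sub-Gaussian, with arbitrary unknown dependence across rows, columns and time. We assume polynomially related dimensions, balanced clusters of size $O(p\wedge q)$, incoherent loadings in general position, and well-conditioned, evenly spread cluster-specific factors. When $T$ is at least a constant times the ratio of the two cluster numbers, we find the minimax misclustering rate at every factor strength, up to a logarithmic factor in that strength. The rate is polynomial in the signal and falls to zero by jumps. For $p=q$ and clusters of size $s$, the entrywise signal-to-noise ratio required for exact biclustering is, up to logarithms,
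$$s^{-3/2}+(s^4T)^{-1/3}+(T\sqrt p)^{-1}.$$
For $p\asymp q$ we also locate the threshold for estimating the numbers of clusters. The lower bounds come from models that have different clusters but identical data distributions. The general estimator uses exhaustive search. For long series with a nondegenerate factor covariance, a spectral algorithm attains the exact-recovery threshold up to a constant.

## 1 Introduction

Economic indicators recorded for many countries form a matrix at each date. Both its rows and its columns often fall into unobserved groups. He, Ma, Wang and Wang (2025), henceforth HMWW, describe these groups by cluster-specific matrix factors that act alongside a few global factors. As is usual for approximate factor models (Chamberlain and Rothschild, 1983), their noise may be correlated across series and over time.

With about $p^{\delta_1}$ row clusters and $q^{\delta_2}$ column clusters, HMWW estimate the projected cluster-specific loadings when $T\gg p^{2\delta_1}q^{2\delta_2}$. Given the number of clusters, they bound the proportion of misclustered rows by $O_p(p^{-\delta_1/2})$. For the cluster numbers themselves they obtain upper bounds.

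This leaves three basic questions. What is the smallest attainable error? When can the clusters be counted? When can every membership be recovered? We answer these questions up to logarithmic factors, under the assumptions of Sections 2 and 3.

### 1.1 Closely Related Work

Matrix factor models were introduced by Wang, Liu and Chen (2019), and Yu et al. (2022) developed projected estimation for them. Clustering through cluster-specific factors goes back to Ando and Bai (2017) and Zhang et al. (2024), whose vector model HMWW extend. Chen et al. (2026) give sufficient conditions for exact recovery under dependent noise in a different model, where the number of factors is fixed and members of a group share their loadings. Conditions of square-root type on factor strength appear in Freyaldenhoven (2022) and Bai and Ng (2023).

Optimality theory for clustering mostly assumes independent noise entries or independent observations. It includes Gaussian mixtures (Ndaoud, 2022), tensor block models (Han et al., 2022), biclustering (Even, Giraud and Verzelen, 2025), and variable clustering (Bunea et al., 2020; Lee, Deng and Ning, 2021). Misclustering rates in such models are typically exponential in the signal. We know of no matching bounds for the HMWW model under unknown dependence.

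Two of our ideas have classical precedents. Accepting any model whose residuals pass a family of tests follows Davies and Kovac (2001) and Candès and Tao (2007). Rotating a Gaussian factor into the noise is the errors-in-variables obstruction studied by Reiersøl (1950).

### 1.2 Contributions

First, we give one formula for the minimax misclustering rate. It yields the thresholds for consistent and for exact biclustering. At the factor strength considered by HMWW, and under our assumptions, exact recovery is possible with bounded $T$ when the two cluster numbers are comparable.

Second, for $p\asymp q$ we find the threshold for estimating the cluster numbers. It can lie strictly between the other two.

Third, we prove the lower bounds by rotating factors and column loadings simultaneously. This produces a $T^{-1/3}$ term that neither rotation gives alone. The matching upper bound uses no sample splitting and places no condition on the global factor process.

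### 1.3 Organization and Notation

Section 2 presents the model and algorithms, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material.

An *array* is a sequence $Y=(Y_t)_{t\le T}$ of matrices, and $PYQ=(PY_tQ)_{t\le T}$. The $i$-th row $Y_i$ of a $p\times q$ array is a vector in $\mathbb R^{qT}$, and these rows form its *unfolding*. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. A set $J$ of rows also denotes its coordinate projection, and $P_R$ projects onto the column space of $R$.

Put $N=pqT$. Constants $c,K>0$ depend only on $c_0,\delta_1,\delta_2$ below and may change between lines. **The notation $x\lesssim y$ means $x\le K(\log N)^Ky$.** The symbols $O(\cdot)$ and $\asymp$ hide constants only.

## 2 Model Setup and Methodology

We observe
$$X_t=RG_tC^\top+\Gamma F_t\Lambda^\top+E_t,\qquad t=1,\dots,T.\tag{2.1}$$
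All four loading matrices have orthonormal columns. The rows form $m$ unknown clusters and the columns form $n$. Accordingly, $\Gamma=(\Gamma_1,\dots,\Gamma_m)$, where $\Gamma_a$ vanishes outside row cluster $a$. Likewise $\Lambda=(\Lambda_1,\dots,\Lambda_n)$. Write
$$H=RGC^\top,\quad L=\Gamma F\Lambda^\top,\quad M=H+L,\quad A=\Gamma\Gamma^\top,\quad B=\Lambda\Lambda^\top.$$
Let $\gamma_i^\top$ be the $i$-th row of $\Gamma$, and let $\tilde B$ project onto the column space of $(\Lambda,C)$. We treat the factors as parameters, so for random factors the results hold conditionally.

The nominal cluster sizes are $s_1=p^{1-\delta_1}$ and $s_2=q^{1-\delta_2}$, with fixed $\delta_1,\delta_2\in(0,1)$. Put
$$\bar s=s_1\vee s_2,\qquad \underline s=s_1\wedge s_2,\qquad d=p\wedge q.$$
Fix an integer $c_0$ larger than a suitable absolute constant.

**Assumption 1.** $d\to\infty$, $N\le d^{c_0}$ and $\bar s\le d$.

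**Assumption 2.** The following conditions and their column counterparts hold.

(i) $R$ has at most $c_0$ columns, possibly none. Each $\Gamma_a$ has between $1$ and $c_0$ columns.

(ii) Each row of $R$ has squared norm at most $c_0/p$, and $(c_0s_1)^{-1}\le\|\gamma_i\|^2\le c_0/s_1$.

(iii) $\|\Gamma^\top R\|_{\rm op}^2\le1-1/c_0$.

(iv) For every $a$ and unit vector $x$, at least two thirds of the members $i$ of cluster $a$ satisfy $(\Gamma_ax)_i^2\ge(c_0s_1)^{-1}$.

Parts (i)–(iii) correspond to conditions of HMWW. They put the cluster sizes in $[s_1/c_0,c_0^2s_1]$, so $m\asymp p/s_1$. They also give every row of $A$ an $\ell_1$ norm of at most $c_0^3$. Part (iv) is a quantitative strengthening of their requirement that no cluster can be split. It is automatic for a cluster with one factor.

The strength of the cluster-specific factors is measured by $\theta>0$. Put $\mathcal E=\theta^2N$.

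**Assumption 3.**

(i) The eigenvalues of $m\sum_tF_tF_t^\top$ and $n\sum_tF_t^\top F_t$ lie in $[\mathcal E/c_0,c_0\mathcal E]$.

(ii) For all $a,b$, each of $\|\Gamma_a^\top L\Lambda_b\|^2$, $\|\Gamma_a^\top LC\|^2$ and $\|R^\top L\Lambda_b\|^2$ is at most $c_0\mathcal E\log N/(mn)$.

Thus $\theta^2$ is the order of the mean squared entry of $L$, and HMWW consider $\theta\asymp1$. By counting ranks, part (i) forces $T\ge c(m/n+n/m)$. Part (ii) says that the cluster-specific signal is evenly spread.

Let $\Theta(\theta)$ be the set of parameters satisfying Assumptions 2 and 3, and put $\Theta=\bigcup_\theta\Theta(\theta)$.

### 2.1 Biclustering by residual tests

A *block* is a $p\times2c_0$ matrix with at most $c_0^2s_1$ nonzero rows. To each $\omega\in\Theta$ we attach the test arrays below, together with their counterparts in which rows and columns are exchanged. Primed quantities belong to an arbitrary $\omega'\in\Theta$. The matrices $S,S_a$ are arbitrary blocks, and $Y,Y_a$ are arbitrary arrays of compatible size.

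| Family | Test arrays $U$ | Weight $w$ |
|---|---|---|
| (T1) | $M-M'$ and $(I-A)L'(I-B)$ | $p+q+mnT$ |
| (T2) | $PYQ^\top$, where $P,Q$ have $2c_0$ columns | $p+q+T$ |
| (T3) | $(I-A')L$ and $(I-A)A'L$ | $p$ |
| (T4) | $SY\tilde B$ and $(I-A)SY\tilde B$ | $s_1+nT$ |
| (T5) | $\sum_{a\le\nu}S_aY_a(\Lambda',C')^\top(I-\tilde B)$, for each $\nu\le p$ | $q+\nu(s_1+nT)$ |
| (T6) | a single nonzero row, lying in the span of one row of $L$ and all rows of $H$ | $1$ |

Call $\omega$ *admissible* if every one of its test arrays satisfies
$$|\langle X-M,U\rangle|\le\sqrt w\,\|U\|\log N.\tag{2.2}$$

**Algorithm 1.** Search $\Theta$ for an admissible parameter and return its row and column partitions. Break ties by a fixed ordering of the partitions. If no parameter is admissible, return the trivial partitions.

The algorithm uses $c_0,\delta_1,\delta_2$ and the normalization of the noise in Assumption 4. It does not use $\theta$, the cluster numbers or the factor numbers.

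### 2.2 A spectral algorithm for long series

Regard $X_t$ as a vector $x_t\in\mathbb R^p\otimes\mathbb R^q$. Let $\mathrm{tr}_1$ and $\mathrm{tr}_2$ be the partial traces over the first and second factor. Define
$$\Psi(X)=I-\Big(I+\frac1{\theta^2s_1s_2T}\sum_tx_tx_t^\top\Big)^{-1},\qquad c_*=\frac1{8c_0^3}.$$

**Algorithm 2.**

1. Let $\hat B$ be the spectral projector of $\mathrm{tr}_1\{\Psi(X)^2\}$ for eigenvalues above $c_*p/s_1$.
2. Let $\hat A$ be the spectral projector of $\mathrm{tr}_2\{(I\otimes\hat B)\Psi(X)(I\otimes\hat B)\}$ for eigenvalues above $c_*q/s_2$.
3. Join rows $i,j$ when $\sum_l|\hat A_{il}||\hat A_{jl}|>c_*/s_1$, and return the connected components.
4. Repeat with rows and columns exchanged.

The first two steps follow the initialization and projection scheme of Yu et al. (2022) and HMWW. The transformation $\Psi$ caps the influence of the global factors.

## 3 Asymptotic Properties

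**Assumption 4.** $\mathbb E\exp\langle E,U\rangle\le\exp(\|U\|^2/2)$ for every deterministic array $U$.

After rescaling, this covers the linear noise process in Assumption 5 of HMWW when its innovations are sub-Gaussian and independent of the factors. It allows more general dependence than their assumption but requires lighter tails.

Let $\tau_1$ be the least number of rows whose deletion makes the estimated and true row partitions coincide. This is the number of misclustered rows under the best matching of labels. Define $\tau_2$ likewise for columns, and put $\ell=\tau_1/p+\tau_2/q$. The rate is
$$\psi(\theta)=\frac{\lfloor\bar sf^2\rfloor}{\bar s}+\frac{\lfloor d\,u(u+f^2)\rfloor}{d},\qquad f=\frac1{\theta^2s_1s_2},\quad u=\frac1{\theta^2Td}.\tag{3.1}$$
The three thresholds are
$$\begin{aligned}
\theta_{\rm con}^2&=\frac1{s_1s_2}+\frac1{Td},\\
\theta_{\rm num}^2&=\frac1{s_1s_2}+\frac1{(s_1^2s_2^2\underline sT)^{1/3}}+\frac1{T\sqrt{d\underline s}},\\
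\theta_{\rm ex}^2&=\frac{\sqrt{\bar s}}{s_1s_2}+\frac1{(s_1^2s_2^2T)^{1/3}}+\frac1{T\sqrt d}.
\end{aligned}$$

**Theorem 3.1.** *Under Assumptions 1–4 there is a constant $K_1$ such that, for large $d$ and with probability at least $1-1/N$, Algorithm 1 satisfies:*

*(i) $\ell\le\psi(\theta/\log^{K_1}N)$;*

*(ii) $(\hat m,\hat n)=(m,n)$ if $\theta\ge\theta_{\rm num}\log^{K_1}N$.*

The next theorem shows that these bounds cannot be improved beyond the logarithms. Up to its constant, the condition on $T$ is already necessary for $\Theta$ to be nonempty.

**Theorem 3.2.** *There are constants $c,K$ with the following property. Let Assumption 1 hold, let $d$ be large, and let $T\ge K(p^{\delta_1}q^{-\delta_2}+q^{\delta_2}p^{-\delta_1})$. For every estimator and each event below, there are a parameter in $\Theta(\theta)$ and a noise law satisfying Assumption 4 under which the event has probability at least $1/3$:*

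*(i) $\ell\ge c\min\{1,\psi(K\theta)\}$;*

*(ii) $(\hat m,\hat n)\ne(m,n)$, provided $c_0^{-1}\le p/q\le c_0$ and $\theta\le c\,\theta_{\rm num}$.*

*If only the first term of $\psi$ is retained, (i) also holds with stationary Gaussian AR(1) factors and Gaussian noise that is independent of them and satisfies Assumption 5 of HMWW.*

The function $\psi$ vanishes exactly when $\bar sf^2<1$ and $du(u+f^2)<1$. It tends to zero when $u+f\to0$, and it exceeds one when $u+f\ge4$. This gives the following corollary.

**Corollary 3.3.** *Under the conditions of Theorem 3.2 on the dimensions, and uniformly over $\Theta(\theta)$ and Assumption 4:*

*(i) consistent biclustering is possible if $\theta\ge\theta_{\rm con}\log^KN$ and impossible if $\theta\le c\,\theta_{\rm con}$;*

*(ii) exact biclustering is possible if $\theta\ge\theta_{\rm ex}\log^KN$ and impossible if $\theta\le c\,\theta_{\rm ex}$.*

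Since $\theta_{\rm ex}$ tends to zero polynomially for every $T$, Algorithm 1 recovers all memberships and both cluster numbers when $\theta\asymp1$. Growth of $T$ is needed only to the extent that Assumption 3 requires it.

For weaker factors, take $p=q$ and $s_1=s_2=s$.

- The term $s^{-3/2}$ in $\theta_{\rm ex}^2$ does not decrease with $T$. Below a constant multiple of this level, the number of errors is at least of the order of the number of clusters.
- The term $(T\sqrt p)^{-1}$ arises because the noise in one row can be correlated with the estimation errors of all the column loadings.
- The term $(s^4T)^{-1/3}$ combines the two mechanisms. It dominates when $s^2p^{-3/4}\ll T\ll\sqrt s$, which can occur when there are more clusters than members per cluster.

The lower bounds for the last two terms use clusters with two factors, and noise whose covariance depends on the realized factors. We do not claim these terms for the smaller class of stationary noise independent of the factors.

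**Theorem 3.4.** *Let Assumptions 1, 2 and 4 hold, and suppose that*
$$\sum_t\mathrm{vec}(F_t)\mathrm{vec}(F_t)^\top\succeq c_0^{-1}\theta^2s_1s_2T\,I.$$
*There is a constant $K$ such that Algorithm 2 recovers both partitions with probability tending to one whenever*
$$\theta^2\ge K\Big(\frac{\sqrt{\bar s}}{s_1s_2}+\frac{\bar smn}{T}\Big).$$

For $T\ge pq\sqrt{\bar s}$, this polynomial-time algorithm therefore reaches $\theta_{\rm ex}$ with no logarithmic loss.

## 4 Conclusion

Under unknown sub-Gaussian dependence and the stated regularity conditions, formula (3.1) describes the attainable biclustering error up to a logarithmic change in factor strength. Consistent clustering, counting the clusters and exact recovery have different thresholds.

We have not shown that the rate is attainable in polynomial time for short series. Removing the logarithms and allowing heavy tails also remain open.

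## Supplementary Material

### A Proof of Theorem 3.1

**Lemma A.1.** *For large $d$, the true parameter is admissible with probability at least $1-1/N$.*

*Proof.* Consider a test family of weight $w$. There are at most $N^{Kw}$ choices of the partitions, ranks and supports that enter its definition. For each choice, the test arrays lie in the image of a polynomial map $U(x)$ of degree at most three in $O(w)$ variables.

We use the bound that $j$ real polynomials of degree at most $e$ in $v$ variables have at most $(50ej)^v$ sign vectors in $\{-,0,+\}^j$ (Matoušek, 2002, Theorem 6.2.1; the case $j<v$ is trivial). Apply it to
$$U_l(x)\quad\text{and}\quad N^2U_l(x)^2-i^2\|U(x)\|^2,\qquad 1\le i,l\le N,$$
where $l$ indexes entries. Two nonzero arrays with the same sign vector differ, after normalization, by at most $1/N$ in every entry. Hence the normalized family has an $\ell_1$-net of radius one consisting of $N^{O(w)}$ unit arrays.

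By Assumption 4, with probability at least $1-N^{-3}$ we have $|\langle E,U\rangle|\le\frac12\sqrt w\log N$ on the net and $\max_l|E_l|\le\frac12\log N$. These imply (2.2) for the whole family. There are $O(p+q)$ families. ∎

**Lemma A.2.** *Let $\omega,\omega'\in\Theta$, and let $y_a\in\mathbb R^p$ be supported on row cluster $a$ of $\omega$. Then*
$$\Big\|(I-A')\sum_ay_a\Big\|^2\le K\sum_a\|(I-A')y_a\|^2,\qquad \|(I-A')y_a\|_1\le K\sqrt{s_1}\,\|(I-A')y_a\|.$$

*Proof.* Let $y_{ab}$ be the restriction of $y_a$ to row cluster $b$ of $\omega'$. Then $z_{ab}=(I-A')y_{ab}$ is supported on that cluster, so $\sum_b\|z_{ab}\|^2=\|(I-A')y_a\|^2$.

Call $(a,b)$ heavy if the two clusters share more than $s_1/(2c_0)$ rows, and light otherwise. Each cluster belongs to at most $2c_0^3$ heavy pairs. For a light pair, Assumption 2(ii) gives $\|A'y_{ab}\|^2\le\|y_{ab}\|^2/2$, and hence $\|y_{ab}\|^2\le2\|z_{ab}\|^2$.

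For fixed $b$, the $y_{ab}$ have disjoint supports. Thus the light terms satisfy $\|\sum_az_{ab}\|^2\le\sum_a\|y_{ab}\|^2\le2\sum_a\|z_{ab}\|^2$. Cauchy–Schwarz handles the heavy terms, and summing over $b$ proves the first bound.

For fixed $a$, the heavy terms are supported on $O(s_1)$ rows. The light terms satisfy
$$\Big\|\sum_bz_{ab}\Big\|_1\le(1+c_0^3)\Big\|\sum_by_{ab}\Big\|_1\le K\sqrt{s_1}\Big(\sum_b\|z_{ab}\|^2\Big)^{1/2}.$$
This proves the second bound. ∎

The rest of the proof is deterministic. Suppose that the true parameter $\omega$ is admissible, and let $\omega'$ be any admissible parameter. Put
$$E'=X-M',\quad D_0=H-H',\quad D_1=L-L',\quad D=D_0+D_1=E'-E,$$
$$\eta=u+f,\qquad \mu^2=\mathcal E/p\ge1/u,\qquad \lambda=\log^{2K_1}N.$$
Every row of $L$ has norm of order $\mu$, and
$$p+q\asymp\mathcal Eu,\qquad mnT\asymp\mathcal Ef,\qquad s_1+nT=O(s_1\mu^2\eta).$$

If $\lambda\eta\ge4$, the bound in (i) is at least two and is trivial. The hypothesis of (ii) implies $\lambda\eta\le2$. We may therefore assume $\lambda\eta<4$. We choose $K_1$ so large that the positive powers of $\eta$ and $1/\mu$ occurring below absorb all logarithmic factors. By Assumption 1, positive powers of $1/m$ and $1/n$ do so as well.

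**Step 1: the total error.** Test (T1), applied to both residuals, gives
$$\|D\|^2\lesssim\mathcal E\eta.\tag{A.1}$$
By Assumption 3(i), the Frobenius distance from the unfolding of $M$ to the matrices of rank at most $c_0$ has order $\sqrt{\mathcal E}$. The analogous statement holds for $M'$. Since $\|D\|=o(\sqrt{\mathcal E})$, it follows that $\theta'\asymp\theta$. Every bound below thus remains valid when the two parameters are exchanged, and also when rows and columns are exchanged.

**Step 2: consequences of Lemma A.2.** Define
$$\epsilon^2=\frac{\|A-A'\|^2}m+\frac{\|B-B'\|^2}n,\qquad \alpha_a=\|(I-A')\Gamma_a\|.$$
Then $\sum_a\alpha_a^2\le m\epsilon^2$. For any array $Y=AY$, Lemma A.2 gives
$$\|(I-A')Y\|^2\le K\sum_a\alpha_a^2\|\Gamma_a^\top Y\|^2.$$
Combining this bound and its column version with Assumptions 2(ii) and 3, we obtain
$$\|(I-A')L\|\lesssim\epsilon\sqrt{\mathcal E},\qquad \|(I-A')L(I-B')\|\lesssim\epsilon^2\sqrt{\mathcal E},\qquad \max_i\|L_i(I-B')\|\lesssim\epsilon\mu.\tag{A.2}$$
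The $\ell_1$ bound of the lemma gives $\|R'^\top(I-A')\Gamma\|^2\le K(s_1/p)\sum_a\alpha_a^2=O(\epsilon^2)$. With Assumption 3, these bounds also yield
$$\|(I-A')LC\|+\|R'^\top(I-A')L\|\lesssim\epsilon\sqrt{\mathcal E/(m\wedge n)}.\tag{A.3}$$

**Step 3: the global component.** The array $U=(I-A)D_0$ belongs to (T2), and
$$\|U\|^2=\langle D,U\rangle+\langle(I-A)L',U\rangle.$$
Hence $\|U\|\lesssim\sqrt{p+q+T}+\epsilon\sqrt{\mathcal E}$. The same bound holds for $\|D_0(I-B')\|$.

At each time, the rows of $(I-P_R)D_0=-(I-P_R)H'$ lie in the column space of $C'$. Assumption 2(iii) therefore gives
$$\|(I-P_R)D_0\|\le\sqrt{c_0}\,\|D_0(I-B')\|,$$
$$\|P_RD_0\|\le\sqrt{c_0}\,\|(I-A)P_RD_0\|\le\sqrt{c_0}\,\{\|U\|+\|(I-P_R)D_0\|\}.$$
Together with (A.1), this shows that
$$\|D_0\|\lesssim\sqrt{p+q+T}+\epsilon\sqrt{\mathcal E},\qquad \|D_1\|\lesssim\sqrt{\mathcal E}(\sqrt\eta+\epsilon).\tag{A.4}$$

**Step 4: the loadings.** Now take $U=(I-A')L=(I-A')D_1$, so that
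$$\|U\|^2=\langle E',U\rangle-\langle E,U\rangle-\langle D_0,U\rangle.$$
By (T3), $|\langle E,U\rangle|\lesssim\mathcal E\epsilon\sqrt u$. For $E'$, decompose
$$U=(I-A')AL'+\sum_a(I-A')\Gamma_a\Gamma_a^\top D_1B'+(I-A')L(I-B').$$
These terms belong to the families (T3), (T4) and (T1) of $\omega'$, respectively. The first has norm $O(\epsilon\sqrt{\mathcal E})$ by Assumption 3(i). Using (A.2), (A.4) and Cauchy–Schwarz,
$$\begin{aligned}|\langle E',U\rangle|&\lesssim\mathcal E\epsilon\sqrt u+\sqrt{s_1+nT}\sum_a\alpha_a\|\Gamma_a^\top D_1\|+\mathcal E\epsilon^2\sqrt\eta\\&\lesssim\mathcal E\epsilon(\sqrt u+\eta+\epsilon\sqrt\eta).\end{aligned}$$
Since $(I-P_{R'})D_0=(I-P_{R'})D_0P_C$, we also have
$$|\langle D_0,U\rangle|\le\|D_0\|(\|R'^\top U\|+\|UC\|),$$
which is controlled by (A.3) and (A.4).

On the other hand, $\|U\|^2\ge\mathcal E\|(I-A')A\|^2/(c_0m)$. Moreover, $\|A-A'\|^2=\|(I-A')A\|^2+\|(I-A)A'\|^2$. Summing the four symmetric versions of these bounds gives
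$$\epsilon^2\lesssim\epsilon\big(\sqrt u+\eta+\sqrt{T/\mathcal E}\big)+\epsilon^2\big(\sqrt\eta+(m\wedge n)^{-1/2}\big).$$
The last term is absorbed by the left side. Thus, with $\bar\epsilon^2=u+f^2+T/\mathcal E=O(\eta)$,
$$\epsilon\lesssim\bar\epsilon,\qquad \|D_0\|\lesssim\bar\epsilon\sqrt{\mathcal E}.$$

By (A.2) and the incoherence of $R$ and $R'$, every row of
$$P_RD_0,\qquad P_{R'}D_0,\qquad L(I-B'),\qquad L'(I-B)\tag{A.5}$$
has norm $\lesssim\mu\bar\epsilon$. Since $H'(I-\tilde B)=-P_{R'}D_0(I-\tilde B)$, the same row bound holds for $Y(I-\tilde B)$ and $Y(I-\tilde B')$ whenever $Y\in\{L,D_0,D\}$.

Put $\rho=q\bar\epsilon^2/\mu^2=du\bar\epsilon^2$. We have $duT/\mathcal E=O(\underline suf)$ and $\underline s\le d$, so
$$\rho=O\{du(u+f^2)+\underline sf^2\}.\tag{A.6}$$

**Step 5: arbitrary sets of rows.** We claim that every set $J$ of $h$ rows meeting at most $\nu\le p$ clusters of each partition satisfies
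$$\|JD\|^2\lesssim h\mu+\mu^2\sqrt{h(\rho+\nu s_1\eta^2)}.\tag{A.7}$$

Consider first an array $W=\sum_{a\le\nu}W_a$, where $W_a=S_aY_a$ for blocks $S_a$. Suppose that at each time the rows of $Y_a$ lie in the column space of $(\Lambda,C,\Lambda',C')$. Apply (T4) to each $W_a\tilde B$ and (T5) to the remainder. This gives
$$|\langle E,W\rangle|\lesssim\mu\sqrt{s_1\eta}\sum_a\|W_a\|+\sqrt{q+\nu s_1\mu^2\eta}\,\|W(I-\tilde B)\|.\tag{A.8}$$
The same holds with $E'$ and $\tilde B'$.

Let $J^*$ be the union of the clusters of $\omega'$ that meet $J$, and put $U=J^*A'D$. Since $J^*A'$ is a projector, $\|U\|^2=\langle E'-E,U\rangle$. Both $\|U(I-\tilde B)\|$ and $\|U(I-\tilde B')\|$ are $\lesssim\sqrt{\nu s_1}\mu\bar\epsilon$. Hence (A.8) gives $\|U\|^2\lesssim\mu^2(\nu s_1\eta+\sqrt{\nu s_1\rho})$, and so
$$\eta\|U\|^2\lesssim\mu^2(\rho+\nu s_1\eta^2).\tag{A.9}$$

Next write $JD=J(I-A')L+V+W$, where
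$$V=J(I-A')(I-P_{R'})H,\qquad W=J\{A'D+(I-A')P_{R'}D_0\}.$$
Let $J_a$ be the part of $J$ in cluster $a$ of $\omega'$. Then $W_a=J_aW$ has the form required in (A.8), with block $J_a(\Gamma'_a,(I-A')R')$. The rows of $A'$ have bounded $\ell_1$ norm, so Step 4 gives
$$\|W(I-\tilde B)\|\lesssim\sqrt h\,\mu\bar\epsilon,\qquad \|W_a\|\lesssim|J_a|^{1/2}\big(s_1^{-1/2}\|\Gamma_a'^\top D\|+\mu\bar\epsilon\big).$$
By Cauchy–Schwarz, $\sum_a\|W_a\|\lesssim\sqrt{h/s_1}\,(\|U\|+\mu\sqrt{\nu s_1\eta})$. By (A.9), the right side of (A.8) is therefore $\lesssim\mu^2\sqrt{h(\rho+\nu s_1\eta^2)}$.

For the other two terms, (T6) gives $|\langle E,J(I-A')L\rangle|\lesssim h\mu$ and
$$|\langle E,V\rangle|\lesssim\sum_{i\in J}\|V_i\|\lesssim\sqrt h\,\|JD\|+h\mu+\sqrt{s_1}\sum_a\|W_a\|.$$
The last term has already been bounded, because $\mu^2\eta\ge1$. Exchanging the parameters gives the same bounds for $\langle E',JD\rangle$. Now $\|JD\|^2=\langle E'-E,JD\rangle$ proves (A.7).

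**Step 6: from rows to partitions.** By (A.5), $D_{0,i}=v_i+o(\mu)$ uniformly in $i$, with $v_i$ in the span of the rows of $H$. Assumption 2(iii) and (A.5) give
$$\|v_i\|\le\sqrt{c_0}\,\|v_i(I-B)\|\le\sqrt{c_0}\,\|D_i\|+o(\mu).$$
Consequently
$$\|L_i-L_i'\|\le K\|D_i\|+o(\mu).\tag{A.10}$$
Call row $i$ *bad* if $\|L_i-L'_i\|>c_1\mu$, for a small constant $c_1$, and *good* otherwise.

*Claim. If fewer than one third of the rows in a cluster of either partition are bad, then its good rows lie in a single cluster of the other partition.*

Write the unfoldings of $L,L'$ as $\Gamma\mathbf F,\Gamma'\mathbf F'$. Both $\mathbf F$ and $\mathbf F'$ have full row rank and singular values of order $\mu\sqrt{s_1}$. With $Q=\mathbf F\mathbf F'^+$, where $+$ denotes the pseudoinverse, every good row satisfies
$$\|\gamma_i^\top Q-\gamma_i'^\top\|\le Kc_1s_1^{-1/2}.$$
Suppose that good rows $i,j$ of cluster $a$ lie in different clusters of $\omega'$. Let $x,y$ be the restrictions of $Q\gamma'_i/\|\gamma'_i\|$ and $Q\gamma'_j/\|\gamma'_j\|$ to the coordinates of $\Gamma_a$. For small $c_1$, Assumption 2(ii) gives $\|x\|,\|y\|\ge1/(2c_0)$.

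For each good row $l$ of cluster $a$, the vector $\gamma'_l$ is orthogonal to $\gamma'_i$ or to $\gamma'_j$. Hence $|(\Gamma_ax)_l|$ or $|(\Gamma_ay)_l|$ is at most $Kc_1s_1^{-1/2}$. For small $c_1$, Assumption 2(iv) allows each alternative for at most one third of the cluster. At least one third of the cluster is then bad, which proves the claim.

Let $h$ be the number of bad rows. Delete them, together with every cluster of either partition in which at least one third of the rows are bad. The partitions agree on what remains, so $\tau_1\le7h$.

Suppose $h\ge1$. Apply (A.7) to the bad rows, and use (A.10) and (A.6), to obtain
$$h\lesssim du(u+f^2)+\bar sf^2+\min(p,h\bar s)(u^2+f^2).$$
Put $x=d\lambda u(\lambda u+\lambda^2f^2)$ and $y=\bar s\lambda^2f^2$. The bound in (i) is $\psi_*=\lfloor x\rfloor/d+\lfloor y\rfloor/\bar s$, and
$$h\le o(1)\{x+y+\min(p,h\bar s)(x/d+y/\bar s)\}.$$
Since $\bar s\le d\le p$, the terms containing $x$ sum to at most $2h$ if $x<1$, and to at most $4p\lfloor x\rfloor/d$ otherwise. The terms containing $y$ are handled in the same way. Thus $h\le o(1)(h+p\psi_*)$, which gives $\tau_1/p\le\psi_*/2$. The column argument is identical, and (i) follows.

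**Step 7: the numbers of clusters.** Under the hypothesis of (ii), (A.6) gives $\rho=O(s_1/\lambda^2)$. Fix a cluster $a$ of $\omega$, and call its intersections with the clusters of $\omega'$ *pieces*. By (A.7) with $\nu=1$ and (A.10), there is $\xi=o(1)$ such that every piece $J$ satisfies $\|JD_1\|^2\le\xi s_1\mu^2$.

There are $O(\xi^{-1/2})$ pieces of size at least $\sqrt\xi s_1$. Together they contain $o(s_1)$ bad rows. Now let $J$ be the union of the remaining pieces. For $W=JD_0$ and for $W=JL$, (A.8) with $\nu=1$ gives
$$|\langle D,W\rangle|=o(\sqrt{s_1}\mu\|W\|+s_1\mu^2).$$
Since $\|JD_1\|=O(\sqrt{s_1}\mu)$, the first choice shows that $\|JD_0\|=O(\sqrt{s_1}\mu)$. The second shows that
$$\|JL\|^2\le|\langle L',JL\rangle|+|\langle D_0,JL\rangle|+o(s_1\mu^2).$$

The pieces in $J$ are small, so $\|\Gamma_a^\top J\Gamma'\|^2=O(\sqrt\xi)$. By Assumption 3(i), $\langle L',JL\rangle=o(s_1\mu^2)$. Also, by Assumption 3(ii) and (A.5),
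$$|\langle D_0,JL\rangle|\le\|JD_0\|\,\|JLC\|+\|JP_{R'}D_0\|\,\|JL\|=o(s_1\mu^2).$$
Hence $\|JL\|^2=o(s_1\mu^2)$, and so $|J|=o(s_1)$.

Every cluster of either partition thus has $o(s_1)$ bad rows. By the claim, the partitions agree on the good rows, and every cluster contains a good row. Therefore $m=m'$, and likewise $n=n'$. ∎

### B Proof of Theorem 3.2

Fix a row partition $\mathcal P_+$ with $m$ clusters of sizes in $[s_1/2,2s_1]$. Fix a column partition with $n$ clusters of sizes in $[s_2/2,2s_2]$. Obtain $\mathcal P_-$ by moving $h$ rows to other existing clusters, with at most $h_0$ rows leaving and at most $h_0$ entering each cluster. Assume that its nonempty clusters have sizes in $[s_1/4,4s_1]$. Put $v=1/(\theta^2Tp)$.

**Lemma B.1.** *There is an absolute constant $c\in(0,1/4)$ with the following property. Suppose that at least one of*
$$\text{(a) } h_0\le cs_1f^2,\qquad \text{(b) } h\le cpv^2,\qquad \text{(c) } h\le cpv(f\wedge1)^2$$
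*holds. Then there are two models with random parameters and row partitions $\mathcal P_+$ and $\mathcal P_-$ under which $X$ has the same law. In each model, the parameter belongs to $\Theta(\theta)$ with probability $1-o(1)$, and Assumption 4 holds conditionally on the parameter.*

*Proof.* Let $\Gamma_\pm$ be the two $p\times m$ membership matrices, divided by $\sqrt{s_1}$. Write $\Gamma_\pm=\bar\Gamma\pm\Delta$. Each row of $\bar\Gamma$ and $\Delta$ has at most two nonzero entries, and
$$\|\bar\Gamma\|_{\rm op}\le2,\quad \|\Delta\|_{\rm op}\le2\wedge\sqrt{h_0/s_1},\quad \|\bar\Gamma\|^2\le p/s_1,\quad \|\Delta\|^2\le h/s_1.$$

*Two rotation-invariant pairs.* Put $e(\phi)=(\cos\phi,\sin\phi)$. Draw uniform angles $\phi_j,\chi_{tab}$ and uniform signs $\sigma_j,\zeta_{tab}$, all independently. Define $q\times2n$ matrices $\Lambda^0,\Lambda^1$ whose $j$-th rows equal
$$s_2^{-1/2}e(\phi_j)\quad\text{and}\quad s_2^{-1/2}\sigma_je(\phi_j+\pi/2)$$
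in the two coordinates of the cluster of $j$, and vanish elsewhere. Define $m\times2n$ arrays $F^0,F^1$ whose $1\times2$ entries indexed by $(t,a,b)$ are
$$f^{-1/2}e(\chi_{tab})\quad\text{and}\quad f^{-1/2}\zeta_{tab}e(\chi_{tab}+\pi/2).$$

Replacing $(\Lambda^0,\Lambda^1)$ by
$$(\Lambda^0\cos\varphi+\Lambda^1\sin\varphi,\ \Lambda^1\cos\varphi-\Lambda^0\sin\varphi)$$
amounts to replacing $\phi_j$ by $\phi_j+\sigma_j\varphi$. This leaves the law of the pair unchanged. The same holds for $(F^0,F^1)$.

For a $2\times2$ table $Z=(Z_{ij})$ of $p\times m$ matrices, put
$$X(Z)=\sum_{i,j\in\{0,1\}}Z_{ij}F^i(\Lambda^j)^\top.$$
Its law is unchanged when the table is multiplied on either side by a rotation. Therefore $X(Z^+)$ and $X(Z^-)$ have the same law, where
$$Z^\pm=\begin{pmatrix}1&\pm\beta\\\mp\beta&1\end{pmatrix}\begin{pmatrix}P&Q\\S&V\end{pmatrix}\begin{pmatrix}1&\mp\alpha\\\pm\alpha&1\end{pmatrix}.$$
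Multiplying out,
$$\begin{aligned}
Z_{00}^\pm&=P+\alpha\beta V\pm(\beta S+\alpha Q),& Z_{01}^\pm&=Q-\alpha\beta S\pm(\beta V-\alpha P),\\
Z_{10}^\pm&=S-\alpha\beta Q\pm(\alpha V-\beta P),& Z_{11}^\pm&=V+\alpha\beta P\mp(\beta Q+\alpha S).
\end{aligned}$$
We will arrange that $Z_{00}^\pm=\Gamma_\pm$. The signal is then $\Gamma_\pm F^0(\Lambda^0)^\top$, with no global component. The other three terms form the noise.

*Two noise bounds.* Condition on the angles. Say that an array $Y$ has scale $r$ if $Y/r$ satisfies Assumption 4. By Hölder's inequality, scales add under sums, whatever the dependence. We use two bounds.

1. Given the $\sigma_j$, the array $WF^1(\Lambda^j)^\top$ is linear in the $\zeta_{tab}$. Since $\|\Lambda^j\|_{\rm op}^2\le2$, it has scale $\sqrt{2/f}\,\|W\|_{\rm op}$.
2. Given the $\zeta_{tab}$, each column of $WF^i(\Lambda^1)^\top$, taken over all times, is an independent sign times a fixed vector. If $W$ has at most two nonzero entries per row, that vector has squared norm at most $2T\|W\|^2/(fs_2)$. The array thus has scale $\sqrt{2s_1/(pv)}\,\|W\|$.

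Let $c_2\in(0,1)$ be a small absolute constant. Quantities not specified below are zero.

*Case (a).* Take $\beta=c_2\sqrt f$, $P=\bar\Gamma$ and $S=\Delta/\beta$. The only noise coefficient is $Z_{10}^\pm=\Delta/\beta\mp\beta\bar\Gamma$. The first bound gives scale $O(c_2+\sqrt c/c_2)$.

*Case (b).* Take $\alpha=c_2\sqrt v$, $P=\bar\Gamma$ and $Q=\Delta/\alpha$. The only noise coefficient is $Z_{01}^\pm=\Delta/\alpha\mp\alpha\bar\Gamma$. The second bound gives scale $O(c_2+\sqrt c/c_2)$.

*Case (c).* Take
$$\beta=c_2\sqrt{f\wedge1},\quad \alpha=\beta^2,\quad P=\bar\Gamma/(1+\beta^4),\quad V=\beta P,\quad Q=\Delta/\beta^2.$$
Then $Z_{00}^\pm=\Gamma_\pm$, and
$$Z_{01}^\pm=\Delta/\beta^2,\qquad Z_{10}^\pm=-\beta\Delta\pm(\beta^3-\beta)P,\qquad Z_{11}^\pm=(\beta+\beta^3)P\mp\Delta/\beta.$$
Use the second bound for $\Delta/\beta^2$ and $\Delta/\beta$, and the first for the other terms. The total scale is $O(c_2+\sqrt c/c_2^2)$.

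Choosing first $c_2$ and then $c$ small makes the scale at most one in all three cases.

*Membership in $\Theta(\theta)$.* Discard any zero column of $\Gamma_-$ and the corresponding row of $F^0$. The eigenvalues of $\Gamma_\pm^\top\Gamma_\pm$ then lie in $[1/4,4]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the empirical laws of the $\phi_j$ converge to the uniform law simultaneously in all column clusters. Hence, with probability $1-o(1)$, the eigenvalues of $(\Lambda^0)^\top\Lambda^0$ lie in $[1/5,2]$. On the same event, for every unit $x$, at least two thirds of each cluster satisfies $|e(\phi_j)x|\ge1/4$. Normalizing the loadings cluster by cluster thus gives Assumption 2. It changes the bounds on the factors only by absolute constants.

Assumption 3(ii) holds because the $1\times2$ entries of $F^0$ have constant norm. For Assumption 3(i), we use the following fact (Vershynin, 2018, Theorem 4.6.1). A $j\times k$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has all singular values in $\sqrt j\pm O(\sqrt k)$, with probability at least $1-2e^{-k}$.

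Apply this to the $mT$ rows of $\sqrt{2f}F^0$, and separately to its $nT$ cosine columns and its $nT$ sine columns. The condition on $T$ gives Assumption 3(i). ∎

*Proof of (i).* Move $h$ rows, spread as evenly as possible over the clusters, each to the next cluster in cyclic order. Then $h_0=\lceil h/m\rceil$. Suppose that $h_0\le s_1/4$.

To make the partitions coincide, one must delete from each original cluster either all its moved rows or all its unmoved rows. At least $h$ deletions are therefore needed. Every estimate consequently has at least $h/2$ errors relative to one of $\mathcal P_\pm$.

When Lemma B.1 applies, the data have the same law in the two models. In one of them, $\tau_1\ge h/2$ has probability at least $1/2$. Conditioning on the parameter yields a point of $\Theta(\theta)$ at which this probability is at least $1/3$.

If $f>1$, use (a) with $h=m\lfloor cs_1\rfloor$ to obtain a loss of constant order. Suppose now that $f\le1$. Write $\psi(K\theta)=y/\bar s+x/d$, where $y,x$ are the integer parts in (3.1) and $K$ is large.

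- If $y\ge1$, transpose if necessary so that $s_1=\bar s$. Then $h=my$ satisfies (a), and gives loss at least $y/(4\bar s)$.
- If $x\ge1$, transpose if necessary so that $p=d$ and $v=u$. Then $h=x\wedge\lfloor p/16\rfloor$ satisfies (b) or (c), and gives loss at least $h/(2d)$.

Taking the larger bound proves (i).

*Proof of (ii).* Transpose so that $s_1=\underline s$, and merge two row clusters. Then $h=h_0\le2s_1$ and $v\asymp u$. If $\theta/\theta_{\rm num}$ is small enough, one of $f$, $du^2/\underline s$ and $duf^2/\underline s$ exceeds any prescribed constant.

If $f^2\ge2/c$, condition (a) holds. Otherwise $f\wedge1\asymp f$, and (b) or (c) holds. The two models have different cluster numbers and the same law, which proves (ii).

*The stationary Gaussian case.* Case (a) uses only the rotation invariance of $(F^0,F^1)$. Fix a realization of $\Lambda^0$ as above. Let all entries of $F^0,F^1$ be independent stationary Gaussian AR(1) series with coefficient $1/2$ and variance $1/f$.

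The noise $Z_{10}^\pm F^1(\Lambda^0)^\top$ is independent of $F^0$ and has the form in Assumption 5 of HMWW. The temporal correlation matrix has eigenvalues in $[1/3,3]$. Hence the noise scale and the bounds for Assumption 3(i) change only by constants. Assumption 3(ii) follows from a chi-squared tail bound. ∎

### C Proof of Theorem 3.4

Let $\mathbf X,\mathbf M,\mathbf L,\mathbf E$ be the $pq\times T$ matrices of vectorized observations, and let $\Pi$ project onto the row space of $\mathbf M$. Assumption 4 and $1/4$-nets of the unit spheres give, with probability tending to one,
$$\|\mathbf E\|_{\rm op}^2=O(pq+T),\qquad \|\mathbf E\Pi\|_{\rm op}^2=O(pq).$$
Put $\Omega=I+f\mathbf M\mathbf M^\top/T$. Since $\|\Omega^{-1/2}\mathbf M\|_{\rm op}^2\le T/f$,
$$\frac fT\big\|\Omega^{-1/2}(\mathbf X\mathbf X^\top-\mathbf M\mathbf M^\top)\Omega^{-1/2}\big\|_{\rm op}\le\delta=O\Big(f+\frac{fpq}T+\sqrt{\frac{fpq}T}\Big).$$
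Taking $K$ large in the theorem makes $\delta\sqrt{\bar s}$ as small a constant as required. Inverting gives $\|\Psi(X)-\Psi(M)\|_{\rm op}\le2\delta$.

The matrix $\mathbf M\mathbf M^\top-\mathbf L\mathbf L^\top$ has rank at most $2c_0^2$. Therefore $\Psi(M)-\Psi(L)$ has rank at most $2c_0^2$, and its spectral norm is at most one. The assumption on $F$ gives
$$(1+c_0)^{-1}A\otimes B\preceq\Psi(L)\preceq A\otimes B.$$
Write $k=\mathrm{tr}A\ge p/(c_0s_1)$ and $r=\mathrm{tr}B\ge q/(c_0s_2)$.

*Step 1.* We have $y^\top\mathrm{tr}_1(\Psi^2)y=\|\Psi(I\otimes y)\|^2$. For $\Psi(L)$, the linear map $y\mapsto\Psi(I\otimes y)$ vanishes on the kernel of $B$. Its other singular values are at least $\sqrt k/(1+c_0)$. The corresponding map for $\Psi(X)$ differs from it by at most $2\delta\sqrt p+O(1)$ in operator norm, which is a small multiple of $\sqrt k$. The inequalities of Weyl and Wedin show that $\hat B$ has rank $r$ and $\|\hat B-B\|_{\rm op}\le1/2$.

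*Step 2.* Define $\Phi(Y)=r^{-1}\mathrm{tr}_2\{(I\otimes\hat B)\Psi(Y)(I\otimes\hat B)\}$. The matrix $\Phi(L)$ has the same range as $A$, and its nonzero eigenvalues are at least $3/\{4(1+c_0)\}$. Furthermore,
$$\|\Phi(M)-\Phi(L)\|_{\rm op}=O(1/r),\qquad \|\Phi(X)-\Phi(M)\|_{\rm op}\le2\delta.$$
Let $A^*$ project onto the leading $k$ eigenvectors of $\Phi(M)$. The Davis–Kahan inequality gives $\|A^*-A\|_{\rm op}=O(1/r)$ and $\|\hat A-A^*\|_{\rm op}=O(\delta)$.

The ranges of $A$ and $A^*$ lie in the column space of $(\Gamma,R)$. By Assumption 2(ii)–(iii), the projector onto this space has rows of norm $O(s_1^{-1/2})$. Every row of $\hat A-A$ thus has norm $O(\delta+s_1^{-1/2}/r)$. This is an arbitrarily small constant multiple of $s_1^{-1/2}$.

*Step 3.* For rows $i,j$ in different clusters, $\sum_l|A_{il}||A_{jl}|=0$. For rows in the same cluster, Assumption 2(ii) and (iv) show that at least one third of its members satisfy both $|A_{il}|\ge1/(c_0s_1)$ and $|A_{jl}|\ge1/(c_0s_1)$. The sum is then at least $1/(3c_0^3s_1)$.

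By Cauchy–Schwarz, replacing $A$ by $\hat A$ changes each sum by less than $c_*/s_1$. The threshold therefore recovers the row partition. The same argument applies to columns. ∎
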